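\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Si}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\anc}{\mathrm{Anc}}
\newcommand{\sib}{\mathrm{Sib}}
\newcommand{\sm}{\setminus}

\title{Short Proofs for Structural Causal Models\\ with Latent Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent selection can be absorbed into a Structural Causal Model (SCM) by the conditioning operation of Chen, Zoeter and Mooij. They show that the conditioned SCM reproduces the potential outcomes of the selected subpopulation, that the conditioned graph is sound for $d$- and $\sigma$-separation, and that the two constructions are compatible. We prove all three results at full strength, cycles included, directly from the definitions. The first follows from one projection of a solution set, which also shows that the conditioned SCM is simple. The second follows from one replacement in a walk, which removes all selection nodes at once and creates no collider. The third follows from the same projection and an elementary lemma. No commutation law or marginalization theorem is invoked.
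\end{abstract}

\noindent\textbf{Keywords:} Conditioning Operation, Selection Bias, $\sigma$-Separation, Structural Causal Models

\section{Introduction}

\citet{czm}, henceforth CZM, extend the theory of cyclic SCMs of \citet{bongers} to data that are recorded only when an unobserved event $X_S\in\Si$ occurs. From an SCM $M$ they construct a conditioned SCM $M_{|\Si}$, and from a directed mixed graph (DMG) $G$ a conditioned graph $G_{|S}$. Three main results justify these constructions: their Theorem~3.14 on causal semantics, Theorem~3.25 on separation, and Proposition~3.29 on compatibility.\footnote{Numbers refer to the version of November 2025.} This article gives simpler proofs of all three.

\subsection{Motivation}

Both constructions consist of several steps, the last being a marginalization. The original proofs follow these steps, so they need results about the intermediate objects and about the order in which steps may be taken. The statements themselves mention only the input and the output.

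\paragraph*{Motivating questions}
\begin{enumerate}[label=Q\arabic*]
\item Can the solutions of $M_{|\Si}$ be read directly from those of $M$? (Theorem~\ref{thm:one})
\item Can an open walk be carried from $G$ to $G_{|S}$ in one step, however often it visits $S$? (Theorem~\ref{thm:two})
\item Does the answer to Q1 also control the graph of $M_{|\Si}$? (Proposition~\ref{prop:three})
\end{enumerate}

\paragraph*{A motivating example}
\begin{example}[Selection on a cycle]
Let $G$ consist of the edge $q\to s$ and the walk
\[
a\to u\leftrightarrow p\to s\to q\to b,
\]
and let $S=\{s\}$. The walk is $\sigma$-open given $\{u,s\}$. Mark each of its edges that has an arrowhead at an ancestor of $s$. These are the three edges between $u$ and $q$. Replacing them by one bidirected edge gives $a\to u\leftrightarrow q\to b$, which is $\sigma$-open given $u$ in $G_{|S}$. The rule never asks whether $s$ is a collider, and we shall see that it works for every open walk.
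\end{example}

\subsection{Our contribution}

The results and constructions are due to CZM. We contribute the following simplifications.

\begin{enumerate}[label=(\roman*)]
\item \emph{Causal semantics.} The original proof has three ingredients. Simplicity of $M_{|\Si}$ comes from their Proposition~3.10, which rests on \citet[Proposition~8.2]{bongers}. The solutions of $M_{|\Si}$ are then matched with those of the marginalized model. Finally, these are matched with the solutions of $M$ by \citet[Lemma~6.8.4]{notes}. We replace all three by the two equivalences \eqref{eq:project} and \eqref{eq:solve}, each an instance of the definition of a simple SCM.

\item \emph{Separation.} The saving is largest here. The original proof reduces to one selection node by the commutation laws of their Proposition~3.27, which need Lemmas~C.1 and~C.2. It then puts the walk in a normal form \citep[Proposition~3.3.6]{notes}, reduces to one visit of the selection node in four cases, and treats collider and non-collider visits separately. We need none of these steps, and one argument serves for both $d$- and $\sigma$-separation.

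\item \emph{Compatibility.} We reuse the equivalences from (i), together with one lemma proved below. This replaces the appeals to \citet[Proposition~5.11]{bongers} and to Propositions~3.18 and~3.19 and Lemma~3.22 of CZM.
\end{enumerate}

The only outside theorem used in our proofs is Fubini's, and only in (iii).

\subsection{Connections to related work}

Evaluating counterfactuals under the posterior of the exogenous variables is the abduction step of \citet{balke}; see also \citet[Chapter~7]{pearl}. Eliminating a uniquely solvable subsystem by substitution is the idea behind the marginalization results of \citet{bongers} and \citet{notes}. Our proof of Theorem~\ref{thm:one} uses these two known ideas. Its economy lies in performing the elimination once, directly between $M$ and $M_{|\Si}$. Lemma~\ref{lem:local} is a variant of the reduction of mechanisms to their parents in \citet{bongers}.

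The notion of $\sigma$-separation is due to \citet{markov}. Attributing blocking to outgoing edges is also known: compare the edge-deletion test of \citet[Chapter~4]{darwiche} and the blockable non-colliders in \citet{yao}. From CZM we keep the idea of a bidirected shortcut, the detour through the selection node for the converse, and the comparison of joint with iterated conditioning. Our main change is to locate the shortcut by edges instead of nodes, which lets it remove every selection node at once (see also Example~\ref{ex:nodes}).

Other graphical treatments of selection include ancestral graphs \citep{richardson,chenmooij} and the graphs of \citet{carey}. \citet{dai} relate $d$-separation under selection to a DAG with a directed clique on the ancestors of the selection node. These works concern different constructions. We know of no proofs of the three results other than those of CZM.

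\subsection{Outline}

Section~\ref{sec:pre} fixes the definitions, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:ex} explains the choice of shortcut. Appendix~\ref{app:pf} contains the complete proofs.

\section{Preliminaries and notation}\label{sec:pre}

\subsection{Structural Causal Model (SCM)}

\begin{definition}[SCM]
An \textbf{SCM} $M=(V,W,\Xc,\Prb,f)$ has disjoint finite sets $V$ and $W$ of endogenous and exogenous nodes, a product $\Xc=\prod_{k\in V\cup W}\Xc_k$ of standard measurable spaces, a product probability measure $\Prb$ on $\Xc_W$, and a measurable map $f:\Xc\to\Xc_V$.
\end{definition}

A statement about $(x_V,x_W)$ holds \textbf{$\Prb$-a.s.} if it holds for all $x_V$ and all $x_W$ in one measurable set of $\Prb$-probability one. The exceptional set may not depend on $x_V$.

\begin{definition}[Simple SCM and potential outcomes]
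$M$ is \textbf{simple} if every $L\subseteq V$ has a measurable \textbf{solution function} $g^L:\Xc_{V\sm L}\times\Xc_W\to\Xc_L$ such that\footnote{CZM phrase uniqueness by comparing two maps that solve the equations, and use it in their proofs in the form \eqref{eq:simple}.}
\begin{equation}\label{eq:simple}
x_L=f_L(x_V,x_W)\iff x_L=g^L(x_{V\sm L},x_W)\qquad\Prb\text{-a.s.}
\end{equation}
Given $X_W\sim\Prb$, put $X_V=g^V(X_W)$. The \textbf{potential outcome} for $T\subseteq V$ and $x_T\in\Xc_T$ is $X_{V\sm T}(x_T)=g^{V\sm T}(x_T,X_W)$. We write $\Prb_M$ for joint laws of these variables.
\end{definition}

Subscripts on maps denote components. Any two choices of $g^L$ agree a.s., so $\Prb_M$ does not depend on the choice.

\begin{definition}[Graphs of an SCM]
A node $k\in V\cup W$ is a \textbf{parent} of $v\in V$ unless the equation $x_v=f_v(x_V,x_W)$ is $\Prb$-a.s.\ equivalent to an equation $x_v=h(x_V,x_W)$ with $h$ measurable and not depending on $x_k$. The graph $G^a(M)$ on $V\cup W$ has an edge $k\to v$ for each parent $k$ of $v$. The graph $G(M)$ on $V$ keeps the directed edges within $V$, and has $u\leftrightarrow v$ when distinct $u,v$ share a parent in $W$.
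\end{definition}

\subsection{Directed mixed graphs and separation}

A DMG is a finite graph with directed and bidirected edges; directed cycles are allowed. We write $\anc_G(Z)$ for the ancestors of $Z$, including $Z$ itself, and $\sib_G(Z)$ for the nodes joined to $Z$ by a bidirected edge. Walks may repeat nodes and may have length zero. A \textbf{collider} is an interior occurrence of a node at which both adjacent edges of the walk have arrowheads.

\begin{definition}[Separation]\label{def:sep}
Fix one of the two notions, $d$ or $\sigma$. A set $Z$ of nodes \textbf{cuts} an edge $u\to v$ if
\[
u\in Z\quad\text{(for $d$)},\qquad\qquad u\in Z\text{ and }v\notin\anc_G(u)\quad\text{(for $\sigma$)}.
\]
Bidirected edges are never cut. A walk is \textbf{$Z$-open} if its endpoints are outside $Z$, none of its edges is cut by $Z$, and all its colliders lie in $\anc_G(Z)$. We write $A\perp_G B\mid Z$ if there is no $Z$-open walk from $A$ to $B$.
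\end{definition}

This is the usual definition. An interior node is a non-collider exactly when it is the tail of an adjacent edge of the walk, and $u\to v$ leaves the strongly connected component of $u$ exactly when $v\notin\anc_G(u)$.

\section{Theory}\label{sec:theory}

Throughout, $S\subseteq V$ and $O=V\sm S$. Statements about SCMs use the following assumption.

\begin{assumption}\label{ass}
$M$ is simple, $\Si\subseteq\Xc_S$ is measurable, and $\Prb_M(X_S\in\Si)>0$.
\end{assumption}

\subsection{Conditioning operation for SCMs}

\begin{definition}[Conditioned SCM; CZM, Definition~3.5]
The SCM $M_{|\Si}$ has endogenous nodes $O$, exogenous law $\Q=\Prb_M(X_W\mid X_S\in\Si)$, and mechanism
\[
\hat f(x_O,x_W)=f_O\bigl(x_O,g^S(x_O,x_W),x_W\bigr).
\]
Its exogenous nodes are the blocks of the finest partition of $W$ over which $\Q$ factorizes. We identify the product of their state spaces with $\Xc_W$.
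\end{definition}

As CZM observe, this partition exists. If $\Q$ factorizes over two partitions, then its marginal on each block of the first factorizes along the second, so $\Q$ factorizes over the common refinement.

\begin{theorem}[Main result I: Causal semantics]\label{thm:one}
Under Assumption~\ref{ass}, $M_{|\Si}$ is simple, and for all $T_1,\dots,T_n\subseteq O$ and $x_{T_i}\in\Xc_{T_i}$,
\[
\Prb_{M_{|\Si}}\bigl(\{X_{O\sm T_i}(x_{T_i})\}_{i=1}^n\bigr)
=\Prb_M\bigl(\{X_{O\sm T_i}(x_{T_i})\}_{i=1}^n\mid X_S\in\Si\bigr).
\]
\end{theorem}

\begin{remark}
The sets $T_i$ may contain ancestors of $S$. The event on the right always concerns the factual value of $X_S$.
\end{remark}

\subsection{Conditioning operation for DMGs}

\begin{definition}[Conditioned DMG; CZM, Definition~3.23]\label{def:dmg}
For a DMG $G$ on $V$, put
\[
D=\anc_G(S),\qquad K=D\cup\sib_G(D).
\]
Let $H$ be $G$ with a bidirected edge added between any two distinct nodes of $K$. Then $G_{|S}$ is the latent projection of $H$ onto $O$. That is, it has
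\begin{enumerate}[label=(\roman*)]
\item $u\to v$ if $H$ has a directed walk of positive length from $u$ to $v$ with interior in $S$;
\item $u\leftrightarrow v$, for $u\ne v$, if $H$ has directed paths $a\to\cdots\to u$ and $b\to\cdots\to v$ with $a=b$ or $a\leftrightarrow b$ in $H$. Each path may have length zero, and lies in $S$ except for its last node.
\end{enumerate}
\end{definition}

CZM also label the ancestors of $S$ as non-intervenable. This label does not enter the results below.

\begin{theorem}[Main result II: Separation]\label{thm:two}
Let $G$ be a DMG and $A,B,C\subseteq O$. For both $d$- and $\sigma$-separation,
\[
A\perp_{G_{|S}}B\mid C\quad\Longrightarrow\quad A\perp_G B\mid C\cup S.
\]
The converse holds if $S$ is a single node without children and $C\cap\anc_G(S)=\emptyset$.
\end{theorem}

\begin{proposition}[Main result III: Compatibility]\label{prop:three}
Under Assumption~\ref{ass}, $G(M_{|\Si})\subseteq G(M)_{|S}$. If $S=\{s_1,\dots,s_n\}$ and $\Si=\Si_1\times\dots\times\Si_n$ with $\Si_j\subseteq\Xc_{s_j}$ measurable, then also
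\[
G(M_{|\Si})\subseteq(\cdots(G(M)_{|s_1})\cdots)_{|s_n}.
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:one} shows more than equality in law: the two models have the same potential outcomes as functions of $x_W$, outside a null set common to all interventions. It never uses that the partition of $W$ is the finest one, so it applies unchanged to every partition over which $\Q$ factorizes.

The first implication of Theorem~\ref{thm:two} uses equally little about $G_{|S}$. It holds for any graph on $O$ that keeps the edges of $G$ within $O$, has the same ancestor relation there, and contains a bidirected clique on $K\sm S$. This explains why no theory of latent projections is needed.

\appendix

\section{Some examples and remarks}\label{app:ex}

\begin{example}[Why the shortcut is located by edges]\label{ex:nodes}
CZM join the first and last nodes of the walk that lie in $K$, and assert that no non-collider becomes a collider. That assertion needs a small repair. Let $G$ consist of $u\leftrightarrow s$ and the walk
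\[
a\to u\to c\leftarrow p\to s\leftarrow b,
\]
with $S=\{s\}$ and $C=\{c\}$. Then $K=\{u,p,s,b\}$, and their rule gives $a\to u\leftrightarrow b$, where $u$ is a new collider. The walk is still open, but for the further reason that $u$ is an ancestor of $c$. Our rule starts at the first edge with an arrowhead in $D$, namely $p\to s$, and gives $a\to u\to c\leftarrow p\leftrightarrow b$.
\end{example}

\section{Proofs}\label{app:pf}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
Fix $T\subseteq O$, so that $V\sm T=(O\sm T)\cup S$. Then, $\Prb$-a.s.,
\begin{align}
x_{O\sm T}=\hat f_{O\sm T}(x_O,x_W)
&\iff \exists\,x_S:\ x_{V\sm T}=f_{V\sm T}(x_O,x_S,x_W)\label{eq:project}\\
&\iff x_{O\sm T}=g^{V\sm T}_{O\sm T}(x_T,x_W).\label{eq:solve}
\end{align}
The first step is \eqref{eq:simple} for $L=S$: the equations for $S$ say that $x_S$ is the value substituted in $\hat f$. The second is \eqref{eq:simple} for $L=V\sm T$, with the $S$-coordinates dropped.

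Since $\Q\ll\Prb$, these equivalences also hold $\Q$-a.s. Hence $M_{|\Si}$ is simple, with solution functions $g^{V\sm T}_{O\sm T}$. Both laws in the theorem are therefore the image of $\Q$ under the map $x_W\mapsto\bigl(g^{V\sm T_i}_{O\sm T_i}(x_{T_i},x_W)\bigr)_{i=1}^n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
By Definition~\ref{def:dmg}, $G_{|S}$ contains all edges of $H$ within $O$, and $G$ and $G_{|S}$ have the same ancestor relation on $O$. So an edge of $G$ within $O$ is cut by $C\cup S$ in $G$ exactly when it is cut by $C$ in $G_{|S}$. We prove both implications by contraposition.

\emph{First implication.} Let $\pi$ be a $(C\cup S)$-open walk from $A$ to $B$ in $G$. \textbf{Mark} each edge of $\pi$ that has an arrowhead in $D$. Then:
\begin{enumerate}[label=(\alph*)]
\item A marked edge has both ends in $K$, and has an arrowhead at any end outside $D$. Indeed, parents of $D$ lie in $D$ and siblings of $D$ lie in $K$.
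\item Every edge of $\pi$ at a node $s\in S$ is marked. Indeed, it either has an arrowhead at $s$, or is an uncut edge $s\to t$, which requires $t\in\anc_G(s)\subseteq D$.
\end{enumerate}
Let the stretch of $\pi$ from its first through its last marked edge run from $u$ to $v$. Form $\pi'$ by replacing this stretch with $u\leftrightarrow v$, or deleting it if $u=v$. If no edge is marked, take $\pi'=\pi$.

Every node of $\pi'$ is an endpoint of $\pi$ or lies on an unmarked edge, so $\pi'$ avoids $S$ by (b). By (a), $u,v\in K$. Thus $\pi'$ is a walk in $G_{|S}$ with the same endpoints as $\pi$, and none of its edges is cut by $C$.

Let $z$ be a collider of $\pi'$. At most one edge of $\pi'$ is new, so an unmarked edge has an arrowhead at $z$, whence $z\notin D$. If a marked edge was detached there, it too had an arrowhead at $z$, by (a). So $z$ was already a collider of $\pi$, and
\[
z\in\anc_G(C\cup S)\sm D\subseteq\anc_{G_{|S}}(C).
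\]
Hence $\pi'$ is $C$-open.

\emph{Converse.} Let $S=\{s\}$ have no children, let $C\cap D=\emptyset$, and take a $C$-open walk from $A$ to $B$ in $G_{|S}$. The projection merely deletes $s$ from $H$, so every edge of the walk that is absent from $G$ has the form $u\leftrightarrow v$ with $u,v\in K$. Each node of $K$ reaches $s$ in $G$ by a directed path, preceded by one bidirected edge if the node is outside $D$. Replace each absent edge by such a walk from $u$ to $s$, followed by the reverse of such a walk from $v$ to $s$.

The inserted directed edges have their tails in $D\sm\{s\}$, which is disjoint from $C\cup S$, so they are not cut. The inserted nodes lie in $D\subseteq\anc_G(C\cup S)$. No old non-collider becomes a collider, because the replaced edges had arrowheads at both ends. The new walk is therefore $(C\cup S)$-open in $G$.
\end{proof}

The next lemma is needed only for Proposition~\ref{prop:three}.

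\begin{lemma}[Arguments of a solution function]\label{lem:local}
Let $M$ be simple and $v\in L\subseteq V$. Let $R$ be the set of nodes outside $L$ that have a directed path to $v$ in $G^a(M)$ with all other nodes in $L$. Then $g^L_v$ agrees $\Prb$-a.s.\ with a measurable function of $x_R$.
\end{lemma}

\begin{proof}
Let $N$ be the set of nodes with a directed path to $v$ inside $L$, including $v$. All parents of $N$ lie in $N\cup R$. A solution of the equations for $L$ solves those for $N$, so it suffices to find a choice of $g^N$ that depends only on $x_R$.

Let $k\notin N\cup R$. The equations for $N$ are a.s.\ equivalent to equations without $x_k$. By \eqref{eq:simple}, there is thus a set $\Omega\subseteq\Xc_W$ of probability one such that changing $x_k$ does not change $g^N$, as long as $x_W$ lies in $\Omega$ before and after. Replace the argument $x_k$ by a constant $c$. If $k\in V$, any $c$ will do. If $k\in W$, choose $c$ by Fubini's theorem so that $(x_{W\sm\{k\}},c)\in\Omega$ almost surely. The resulting map agrees a.s.\ with $g^N$, so it is again a solution function. Repeat this for each such $k$.
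\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:three}}]
Define $D,K,H$ from $G=G(M)$, and let $U=W\cap\anc_{G^a(M)}(S)$. By Lemma~\ref{lem:local} with $L=V$, the event $X_S\in\Si$ is a.s.\ determined by $X_U$. Hence $\Q$ factorizes over $U$ and the singletons outside $U$, so every block with several elements lies in $U$. Each node of $U$ has a child in $D$, so all its children lie in $K$. Consequently,
\begin{equation}\label{eq:block}
\text{if $a,b\in V$ have parents in the same block, then $a=b$ or $a\leftrightarrow b$ in $H$.}
\end{equation}

By \eqref{eq:solve} with $T=O\sm\{v\}$, the equation for $v$ in $M_{|\Si}$ is a.s.\ equivalent to $x_v=g_v^{S\cup\{v\}}(x_{O\sm\{v\}},x_W)$. Apply Lemma~\ref{lem:local} with $L=S\cup\{v\}$. Every endogenous parent of $v$ in $M_{|\Si}$, and some element of every block that is a parent of $v$, has a directed path to $v$ in $G^a(M)$ with interior in $S$. So the directed edges of $G(M_{|\Si})$ satisfy Definition~\ref{def:dmg}(i). If $u\ne v$ share a parent block, apply \eqref{eq:block} to the first endogenous nodes $a,b$ on the two paths. This gives Definition~\ref{def:dmg}(ii) and proves the first claim.

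For the second claim, let $M'$ result from conditioning on $\Si_1,\dots,\Si_n$ in turn. By \eqref{eq:solve} with $T=\emptyset$, each step leaves the remaining variables unchanged as functions of $x_W$. So each step conditions on an event of positive probability, and $M'$ has exogenous law $\Q$. Applying \eqref{eq:project} at each step shows that the equation for $v$ in $M'$ is $\Q$-a.s.\ equivalent to
\[
\exists\,x_S:\ x_{S\cup\{v\}}=f_{S\cup\{v\}}(x_O,x_S,x_W),
\]
and hence to the equation for $v$ in $M_{|\Si}$. The exogenous nodes of $M'$ form a partition of $W$ over which $\Q$ factorizes, so they are unions of blocks of $M_{|\Si}$. An equation that can be written without such a union can be written without any of its blocks. Therefore $G(M_{|\Si})\subseteq G(M')$. Finally, the map $G\mapsto G_{|s}$ preserves inclusion of edge sets, so $n$ applications of the first claim give $G(M')\subseteq(\cdots(G(M)_{|s_1})\cdots)_{|s_n}$.
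\end{proof}

\end{document}
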